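\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IB}{\mathbb{B}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\textbf{On the Wang--Li--Yao Theorem on Convex Sub-level Sets:
A Proof by Halving}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} \textit{Wang, Li and Yao determined which
sub-level sets of the function
$$
f_0(x):=\langle u_0,\exp_{x_0}^{-1}x\rangle
$$
are convex on the sphere and on hyperbolic space. We give a short proof of
their full result, covering both signs of the curvature and all dimensions at
once. After central projection, the convex cases follow from the half-angle
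formula and the triangle inequality, and the non-convex cases from one
symmetric pair of points. No comparison theorem is used.}

\bigskip
\noindent\textbf{Keywords.} \textit{Constant sectional curvature; sub-level
set; strong convexity; quasi-convex function; central projection}

\section{Introduction}

Let $M$ be a complete, simply connected Riemannian manifold of dimension at
least two and of constant sectional curvature $\kappa\neq0$. Put
$D_\kappa:=\pi/\sqrt\kappa$ for $\kappa>0$ and $D_\kappa:=+\infty$ for
$\kappa<0$. Given $x_0\in M$, the open ball $B:=\IB(x_0,D_\kappa/2)$ is a
hemisphere in the first case and all of $M$ in the second. For a nonzero
$u_0\in T_{x_0}M$ and $c\in\IR$, set
\begin{equation}\label{f0}
f_0(x):=\begin{cases}
\langle u_0,\exp_{x_0}^{-1}x\rangle,& x\in B,\\
+\infty,& x\notin B,
\end{cases}
\qquad L_{c,f_0}:=\{x\in M:f_0(x)\le c\}.
\end{equation}
Here $\exp_{x_0}^{-1}x$ is the initial velocity of the minimal geodesic
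$[0,1]\to M$ from $x_0$ to $x$.

The Euclidean counterpart of $f_0$ is affine. The same was asserted for
Hadamard manifolds in \cite[Proposition 3.4]{PO}, but Krist\'aly, Li,
L\'opez-Acedo and Nicolae \cite{KLLN} showed that, among such manifolds, only
Euclidean space has this property for all $x_0$ and $u_0$. Some convexity does
survive: $L_{0,f_0}$ is convex when $\kappa<0$, by
\cite[Corollary 3.1]{FLN}. One is thus led to ask:

\medskip
\textbf{Problem 1} For which $c$ is $L_{c,f_0}$ strongly convex?
\medskip

The main results of Wang, Li and Yao \cite[Theorems 4.1 and 4.2]{WLY} give the
complete answer: precisely when $\kappa c\le0$, or when $\kappa>0$ and
$c\ge\|u_0\|D_\kappa/2$. (Their paper also contains a characterization of
affine functions, which is independent of this and is not treated here.) For
sufficiency, they quote the triangle secant comparison theorem of Afsari, Tron
and Vidal \cite[Theorem 3.1]{ATV}, which rests on spherical trigonometry, and
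transfer it to the tangent space through the axiom of planes. For necessity,
they apply a strict comparison form of the law of cosines twice, perturb one
endpoint of a geodesic, and argue that two geodesics in a totally geodesic
surface must cross. The case $\kappa<0$ is omitted there as similar.

The purpose of this note is to prove the same results without any of these
steps. In the chart given by central projection, geodesics are straight and
$L_{c,f_0}$ is described by the inequality
$$
\langle u_0,y\rangle\le c\,g(y),
$$
where $g$ depends only on $\|y\|$. The half-angle formula builds $g$ from the
constant $1$ by repeatedly taking a norm and an average. The norm is Euclidean
on the sphere and Lorentzian on hyperbolic space, so $g$ is convex in the one
case and concave in the other. This gives sufficiency. Necessity uses only the
strict monotonicity of $g$ in $\|y\|$.

The tools are classical. The chart is the gnomonic, or Beltrami--Klein, model,
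and the recursion for $g$ is a form of the Schwab--Borchardt algorithm; see
\cite{Carlson}. No novelty is claimed for the convexity properties of $g$ as
facts of calculus: for $\kappa=-1$, for instance, $g(y)$ is the logarithmic
mean of $1+\|y\|$ and $1-\|y\|$, whose concavity is well known. The halving
step is also related to the work of Kohli and Rabin \cite{KR}, who showed, in
dimension two and by second-derivative estimates, that suitable radial
dilations preserve hyperbolic or spherical convexity. What this note adds is
the reduction of Problem 1 to $g$ and, through the recursion, to the triangle
inequality. From geometry we assume only the standard models of $M$ and their
geodesics.

Section 2 fixes the terminology and recalls the central projection. Section 3
contains the lemma on $g$ and the proof of the two theorems.

\section{Notation and preliminaries}

We use the following notions, as in \cite{WLY}.

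\begin{definition}
{\rm (a)} A set $Q\subseteq M$ is strongly convex if any two of its points are
joined by exactly one minimal geodesic of $M$, and this geodesic stays in $Q$.
When $\kappa<0$ one simply says convex.

{\rm (b)} The function $f_0$ is quasi-convex if
$f_0(\gamma(t))\le\max\{f_0(\gamma(0)),f_0(\gamma(1))\}$ for every geodesic
$\gamma:[0,1]\to B$ and every $t\in[0,1]$.
\end{definition}

The empty set counts as strongly convex. This convention is implicit in
\cite[Theorem 4.1]{WLY}, since $L_{c,f_0}$ is empty when $\kappa>0$ and
$c\le-\|u_0\|D_\kappa/2$.

Multiplying the metric or the vector $u_0$ by a positive constant leaves $B$,
$\exp_{x_0}$ and the minimal geodesics unchanged, and multiplies both $f_0$
and $\|u_0\|D_\kappa$ by that constant. Rescaling $c$ accordingly, we may and
do work with
\begin{equation}\label{normal}
\kappa\in\{1,-1\}\quad\mbox{and}\quad\|u_0\|=1.
\end{equation}
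Write $V:=T_{x_0}M$, and let $\tau:=\tan$ if $\kappa=1$ and $\tau:=\tanh$ if
$\kappa=-1$. The convex set $\Omega:=\{y\in V:1+\kappa\|y\|^2>0\}$ is $V$ or
its open unit ball, respectively. The central projection is the bijection
$\Phi:B\to\Omega$ given by
\begin{equation}\label{Phi}
\Phi(\exp_{x_0}(re)):=\tau(r)\,e\quad
\mbox{for $\|e\|=1$ and $0\le r<D_\kappa/2$}.
\end{equation}
We recall its basic property together with the usual proof.

\begin{proposition}\label{chart}
Any $p,q\in B$ are joined by exactly one minimal geodesic. It lies in $B$, and
$\Phi$ maps it onto the segment $[\Phi(p),\Phi(q)]$. Hence $Q\subseteq B$ is
strongly convex if and only if $\Phi(Q)$ is convex in $V$.
\end{proposition}

\begin{proof}
By \cite[Chapter 8, Theorem 4.1]{dC}, $M$ is isometric to the unit sphere or
to hyperbolic space. We may therefore take it to be the component of
$\{(s,w)\in\IR\times V:s^2+\kappa\|w\|^2=1\}$ containing $x_0=(1,0)$, with the
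metric induced by $\kappa\,{\rm d}s^2+\|{\rm d}w\|^2$. In these models,
$\exp_{x_0}(re)$ is $(\cos r,(\sin r)e)$ or $(\cosh r,(\sinh r)e)$, and two
points $p\ne-q$ are joined by a unique minimal geodesic, namely the
intersection of $M$ with the cone $\{\alpha p+\beta q:\alpha,\beta\ge0\}$; see
\cite[Chapter I.2]{BH}. Thus $B=M\cap\{s>0\}$ and $\Phi(s,w)=w/s$. For
$p,q\in B$, the cone lies in $\{s>0\}$ apart from its vertex, and it meets the
hyperplane $\{s=1\}$ in $\{1\}\times[\Phi(p),\Phi(q)]$.
\end{proof}

\section{Convexity of sub-level sets in constant curvature}

Define $g:\Omega\to(0,\infty)$ by $g(0):=1$ and
$$
g(y):=\frac{\tau(r)}{r}\quad\mbox{if $\|y\|=\tau(r)$ with $0<r<D_\kappa/2$}.
$$
By \eqref{Phi}, $\exp_{x_0}^{-1}x=y/g(y)$ for $y=\Phi(x)$. Consequently
\begin{equation}\label{level}
\Phi(L_{c,f_0})=\{y\in\Omega:\langle u_0,y\rangle-c\,g(y)\le0\}.
\end{equation}
The following lemma contains all that we need about $g$.

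\begin{lemma}\label{key}
The function $\kappa g$ is a strictly increasing function of $\|y\|$, and it
is convex on $\Omega$.
\end{lemma}

\begin{proof}
The function $\kappa\tau$, that is, $\tan$ or $-\tanh$, is strictly convex on
$[0,D_\kappa/2)$ and vanishes at $0$. So $\kappa\tau(r)/r$ is strictly
increasing, which gives the first assertion.

For the second, put $g_k(0):=1$ and, for $\|y\|=\tau(r)>0$,
$$
g_k(y):=\frac{\|y\|}{2^k\,\tau(r/2^k)}\qquad(k=0,1,2,\dots).
$$
Then $g_0\equiv1$, and $g_k\to g$ pointwise because $\tau(\rho)/\rho\to1$ as
$\rho\to0$. It therefore suffices to show that $\kappa g_{k+1}$ is convex
whenever $\kappa g_k$ is. The half-angle formulas
$$
\cot\frac\rho2=\cot\rho+\sqrt{\cot^2\rho+1},\qquad
\coth\frac\rho2=\coth\rho+\sqrt{\coth^2\rho-1},
$$
taken at $\rho=r/2^k$ and multiplied by $\|y\|/2^{k+1}$, give
\begin{equation}\label{rec}
g_{k+1}(y)=\frac{g_k(y)+N\big(g_k(y),2^{-k}y\big)}{2},
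\qquad N(s,w):=\sqrt{s^2+\kappa\|w\|^2}.
\end{equation}
This also holds at $y=0$. We regard $N$ as a function on the convex cone
$\{s>0,\ s^2+\kappa\|w\|^2>0\}$, which contains $(g_k(y),2^{-k}y)$ since
$\cot\rho>0$, respectively $\coth\rho>1$.

The function $N$ is increasing in $s$, and $\kappa N$ is convex by the
triangle inequality. Indeed, for $\kappa=1$, $N$ is the Euclidean norm. For
$\kappa=-1$ and $h\ge0$, the inequality $h\le N(s,w)$ means
$\sqrt{h^2+\|w\|^2}\le s$, a convex condition on $(h,s,w)$, so $N$ is concave.

Now suppose that $\kappa g_k$ is convex. Let $y=(1-t)y_1+ty_2$ with
$y_1,y_2\in\Omega$ and $t\in[0,1]$, and write $s_i:=g_k(y_i)$. The two
properties of $N$ give, in turn,
\begin{align*}
\kappa N\big(g_k(y),2^{-k}y\big)
&\le\kappa N\big((1-t)s_1+ts_2,2^{-k}y\big)\\
&\le(1-t)\,\kappa N(s_1,2^{-k}y_1)+t\,\kappa N(s_2,2^{-k}y_2).
\end{align*}
By \eqref{rec}, $\kappa g_{k+1}$ is thus the average of two convex functions.
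\end{proof}

We can now prove \cite[Theorems 4.1 and 4.2]{WLY}, which we state for general
$\kappa$ and $u_0\neq0$.

\begin{theorem}\label{pos}
For $\kappa>0$, the set $L_{c,f_0}$ is strongly convex precisely when $c\le0$
or $c\ge\|u_0\|D_\kappa/2$.
\end{theorem}

\begin{theorem}\label{neg}
For $\kappa<0$, the set $L_{c,f_0}$ is convex precisely when $c\ge0$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{pos} and \ref{neg}]
Normalize as in \eqref{normal}. By Proposition \ref{chart}, we have to decide
when the set \eqref{level} is convex in $V$.

\emph{Sufficiency.} If $\kappa c\le0$, then $-cg=|c|\,\kappa g$ is convex by
Lemma \ref{key}, so \eqref{level} is a sub-level set of a convex function. If
$\kappa=1$ and $c\ge\pi/2$, then $f_0(x)\le{\rm d}(x_0,x)<c$ on $B$, so
\eqref{level} is all of $\Omega$.

\emph{Necessity.} In the remaining cases, $\kappa c>0$ and $|c|<D_\kappa/2$.
Choose a nonzero $w\perp u_0$ so small that $\|cu_0\pm w\|<D_\kappa/2$, and set
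$$
p_\pm:=\exp_{x_0}(cu_0\pm w),\qquad y_\pm:=\Phi(p_\pm),\qquad
m:=\tfrac12(y_++y_-).
$$
Then $f_0(p_\pm)=c$, that is, $\langle u_0,y_\pm\rangle=c\,g(y_\pm)$. The
vectors $y_\pm$ are distinct and have the same norm, so $g(y_+)=g(y_-)$ and
$\|m\|<\|y_+\|$. Since $cg=|c|\,\kappa g$ is strictly increasing in the norm
by Lemma \ref{key},
\begin{equation}\label{mid}
\langle u_0,m\rangle=c\,g(y_+)>c\,g(m).
\end{equation}
Hence \eqref{level} contains $y_+$ and $y_-$ but not their midpoint.
\end{proof}

The same pair of points yields \cite[Corollary 4.1]{WLY}.

\begin{corollary}
For $\kappa\neq0$, no choice of $x_0$ and $u_0\ne0$ makes $f_0$ quasi-convex.
\end{corollary}

\begin{proof}
Take $c$ and $p_\pm$ as in the proof of necessity. The minimal geodesic from
$p_-$ to $p_+$ lies in $B$ and passes through $\Phi^{-1}(m)$, and \eqref{mid}
says that $f_0(\Phi^{-1}(m))>c=f_0(p_\pm)$.
\end{proof}

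\end{document}
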